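\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
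\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\MSSE}{\mathrm{MSSE}}

\begin{document}
\title{The Optimal Selective Bound for Estimation After Model Selection and the Exact Cost of Removing Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameters are often estimated from the same data that were used to select the model. For this setting, the selective Cram\'er-Rao bound (CRB) of Meir and Routtenberg bounds the mean-squared-selected-error (MSSE) of coherent estimators with a given selective bias. We replace it by a bound that is attained, dominates the selective CRB, and needs the bias only up to a tolerance $\eps$. Our main result evaluates this bound in the linear Gaussian model for estimators whose selective bias is at most $\eps$. Let $N=\log(1/\eps)/\log\log(1/\eps)$. As $\eps\to0$, the selective CRB stays bounded, whereas one smooth piece of selection boundary, transversal to the estimated parameter, forces an MSSE of order at least $N$. For convex polyhedral selection regions, nested model order selection, and orthogonal thresholding, we find the minimum MSSE with its exact leading constant. It grows as $N$, $N^{3/2}$, or $N^2$, according to the geometry of the selection region, and one family of estimators attains it at all parameter values simultaneously. The results cover null parameters, for which the unbiased selective CRB is zero.
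\end{abstract}
\begin{IEEEkeywords}
Estimation after model selection, selective Cram\'er-Rao bound, Barankin bound, bias-variance tradeoff, Christoffel function, sparse vector estimation
\end{IEEEkeywords}

\section{Introduction}
Regression with an information criterion, order selection, and sparse recovery by thresholding share a two-stage structure. A support set is chosen from the data, and the parameters on that support are then estimated from the same data. The first stage biases the second. A designer who wishes to correct this bias needs to know how much accuracy the correction must cost.

Meir and Routtenberg \cite{MR} addressed this question with the selective Cram\'er-Rao bound (CRB). It is a lower bound on the mean-squared-selected-error (MSSE) of coherent estimators, that is, estimators that vanish off the selected support. The bound uses the selective bias only through its value and gradient at the true parameter. Its unbiased version assigns a finite cost to removing the bias completely, and no cost to wrongly selected parameters. Achievability, estimators with reduced bias, and the error on the null parameters are listed in \cite{MR} as topics for future research. The present paper treats all three.

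\subsection{Summary of results}
Theorem \ref{T1} gives the minimum MSSE over all coherent estimators whose selective bias is within $\eps$ of a nominal function. It applies to general parametric models, and at $\eps=0$ it dominates the selective CRB \cite[Th.~1]{MR} as a matrix. Its proof is a classical duality argument.

The main contribution is the evaluation of this minimum in the linear Gaussian model with zero nominal bias. Let
\begin{equation}\label{N}
N\triangleq\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\end{equation}
Theorem \ref{T2} shows, under a local condition on the selection boundary, that the minimum is at least of order $N$. Thus, it exceeds the selective CRB by an unbounded factor. The same theorem gives an explicit lower bound as a sum over the faces of the selection region, and proves that this sum is asymptotically exact for every convex polyhedron. Theorems \ref{T3} and \ref{T4} treat the two rules studied in \cite{MR}. For one step thresholding (OST), the order is $N$ for every dictionary of full column rank, and the constant is exact for orthonormal dictionaries. For the generalized information criterion (GIC) with any number of nested models, we obtain the exact coefficient of $N^2$.

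\subsection{Related works}
Lower bounds conditioned on a detection event appear in \cite{Chaumette}, and bounds after parameter selection in \cite{RT}. After \cite{MR}, Harel and Routtenberg \cite{HR} derived post-model-selection versions of the misspecified CRB, a bound that was recently revisited in \cite{Khatib}. These are first-order bounds for pseudo-true parameters.

The attainable bound for a prescribed expectation is due to Barankin \cite{Barankin}. Le Cam \cite{LeCam} allowed the expectation to range over a class of functions. Theorem \ref{T1} applies their argument on each selection region, and we claim no novelty for that argument. A CRB with a tolerance on the bias gradient appears in \cite{Hero}.

The closest earlier results to Theorem \ref{T2} are qualitative. Conditionally unbiased estimators fail to exist after selecting the larger of two normal means \cite{Stallard} or after a one-sided test \cite{Xu}. The proof in \cite{Xu} observes that an exact correction would be a Dirac mass at the threshold, and our estimators approximate this mass. Doss and Sethuraman \cite{DS} showed that, when no unbiased estimator exists, vanishing bias forces diverging variance; see also \cite{LB}. General inequalities for this tradeoff are given in \cite{Chen,DSH}. To our knowledge, neither the rate of divergence after selection nor its constant was known, even for one thresholded normal observation. For confidence intervals, the importance of whether the selection region is bounded was shown in \cite{KL}.

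We borrow three tools. Polynomials of degree of the order \eqref{N} are familiar from the estimation of nonsmooth functionals \cite{CL}. Polynomials of a single linear form are classical in extremal problems on convex bodies \cite{RS}. The constants come from endpoint values of Christoffel functions \cite{Szego,Freud}.

\subsection{Organization and notations}
Section \ref{S2} describes the setting, and Section \ref{S3} presents the bound and its evaluation. Section \ref{S4} treats sparse vector estimation. Section \ref{S5} contains examples, and Section \ref{S6} concludes. The proofs are in the appendices.

Vectors and matrices are boldface, $\be_m$ is the $m$th coordinate vector, $|\cdot|$ is the Euclidean norm, and $\succeq$ is the positive semidefinite order. The standard normal probability density function (pdf) is $\phi$, and $\phi_{\bmu}$ is the pdf of $\mathcal N(\bmu,\mathbf I_M)$. Surface measure is $\mathrm dS$; it is counting measure when $M=1$. We write $\partial_{\bv}=\bv^T\nabla$. The positive constants $C$ and $c_0$ may change from line to line. They never depend on $\eps$, on the estimator, or on a polynomial degree.

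\section{Estimation after model selection}\label{S2}
We use the framework of \cite{MR}. The observation $\bx$ has pdf $f(\bx;\bth)$, where $\bth\in\R^M$ is supported on one of the candidate sets $\Lambda_1,\dots,\Lambda_K$. A given rule selects $\hat\Lambda=\Lambda_k$ when $\bx\in\cA_k$, an event of probability $\pi_k(\bth)$. Regions that have probability zero for all parameters are discarded. We write $f(\bx|k;\bth)$ and $\E_{\bth}[\cdot|k]$ for the pdf and expectation given $\cA_k$. The diagonal matrix $\bPi_k$ keeps the coordinates in $\Lambda_k$ and sets the others to zero.

An estimator $\hat\bth$ is \emph{coherent} if $\hat\bth=\bPi_k\hat\bth$ on each $\cA_k$. Its MSSE and selective bias are
\begin{align}
\MSSE(\hat\bth,\bth)&=\sum_k\pi_k(\bth)\,\E_{\bth}\big[\bPi_k(\hat\bth-\bth)(\hat\bth-\bth)^T\bPi_k\,\big|\,k\big],\\
\bb_k(\bth)&=\E_{\bth}\big[\bPi_k(\hat\bth-\bth)\,\big|\,k\big].
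\end{align}
The mean-squared-error (MSE) of a coherent estimator satisfies
\begin{equation}\label{mse}
\E_{\bth}[(\hat\theta_m-\theta_m)^2]=[\MSSE(\hat\bth,\bth)]_{m,m}+\Pr(m\notin\hat\Lambda;\bth)\,\theta_m^2.
\end{equation}
The last term does not involve the estimator, so all our bounds and attainability statements transfer to the MSE.

Let $\Lambda$ be the true support. Let $\mathbf J_k$ be the Fisher information matrix of $f(\bx|k;\bth)$ with respect to $\bth_\Lambda$, and let $\mathbf D_k$ and $\mathbf G_k$ be the Jacobians of $\bPi_k\bth$ and $\bb_k$ with respect to $\bth_\Lambda$. Theorem 1 of \cite{MR} assumes that every $\mathbf J_k$ is nonsingular and that differentiation and integration can be interchanged. It states that every coherent estimator satisfies
\begin{equation}\label{scrb}
\MSSE(\hat\bth,\bth)\succeq\mathbf B_{\rm sCRB}\triangleq\sum_k\pi_k\Big((\mathbf D_k+\mathbf G_k)\mathbf J_k^{-1}(\mathbf D_k+\mathbf G_k)^T+\bb_k\bb_k^T\Big).
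\end{equation}

\section{Optimal selective bound}\label{S3}
\subsection{Selective unbiasedness with a tolerance}
Let $\Theta\ni\bth$ be the set of parameter values on which the bias is controlled. It may contain vectors with different supports.

\begin{definition}
Let $\eps\ge0$, and let $\bar\bb_k=\bPi_k\bar\bb_k$ be nominal bias functions on $\Theta$. A coherent estimator is \emph{$\eps$-feasible} if its MSSE at $\bth$ is finite and
\[
\|\bb_k(\bet)-\bar\bb_k(\bet)\|_\infty\le\eps\qquad\text{for all }\bet\in\Theta\text{ and all }k.
\]
\end{definition}
The selective unbiasedness of \cite{MR} is the case $\eps=0$, $\bar\bb_k=\mathbf 0$.

\subsection{The bound for general models}
We assume Barankin's condition, which holds in all the Gaussian models below.
\begin{itemize}
\item[C.1)] For all $k$ and $\bet\in\Theta$, we have $\pi_k(\bet)>0$, and $f(\bx|k;\bet)=L_{k,\bet}(\bx)f(\bx|k;\bth)$ for a function $L_{k,\bet}$ with $\E_{\bth}[L_{k,\bet}^2|k]<\infty$.
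\end{itemize}
Let $\Gamma_k(\bet,\bet')=\E_{\bth}[L_{k,\bet}L_{k,\bet'}|k]$. For $\ba\in\R^M$, define
\begin{equation}\label{dual}
V_k(\ba)\triangleq\sup\Big\{2\sum_ic_i\,\ba^T\bPi_k\big(\bet_i-\bth+\bar\bb_k(\bet_i)\big)-2\eps\|\bPi_k\ba\|_1\|\bc\|_1-\sum_{i,j}c_ic_j\Gamma_k(\bet_i,\bet_j)\Big\}.
\end{equation}
The supremum is over finitely many test points $\bet_i\in\Theta$ and real coefficients $c_i$. Set
\[
B_{k,m}(\eps)\triangleq\pi_k(\bth)V_k(\be_m),\qquad B_m(\eps)\triangleq\sum_{k:\,m\in\Lambda_k}B_{k,m}(\eps).
\]

\begin{Theorem}\label{T1}
Let Condition C.1 hold.
\begin{enumerate}
\item[(a)] Every $\eps$-feasible estimator satisfies $\ba^T\MSSE(\hat\bth,\bth)\ba\ge\sum_k\pi_k(\bth)V_k(\ba)$ for all $\ba\in\R^M$.
\item[(b)] An $\eps$-feasible estimator exists if and only if all $B_m(\eps)$ are finite. In that case, $B_{k,m}(\eps)$ is the minimum of $\E_{\bth}[(\hat\theta_m-\theta_m)^2\mathbf 1_{\cA_k}]$ over such estimators. One estimator attains these minima for all $k$ and $m\in\Lambda_k$.
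\item[(c)] If $\eps=0$, the MSSE matrix $\mathbf B_0$ of that estimator gives equality in (a) for all $\ba$. If also $\Theta$ contains a neighborhood of $\bth$ in the true model and the conditions of \eqref{scrb} hold, then $\mathbf B_0\succeq\mathbf B_{\rm sCRB}$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}See Appendix \ref{AA}.\end{IEEEproof}

The minimizer in Theorem \ref{T1} may depend on $\bth$, and \eqref{dual} does not reveal how large the improvement is. The next subsection addresses both points.

\subsection{Sharp evaluation in the linear Gaussian model}\label{S3C}
Let
\begin{equation}\label{lin}
\bx=\bH\bth+\mathbf w,\qquad\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),
\end{equation}
where $\sigma$ is known and $\bH=[\mathbf h_1,\dots,\mathbf h_M]$ has full column rank. Let $\bH=\mathbf U\bT$ be its QR factorization, and put
\[
\by=\mathbf U^T\bx/\sigma,\qquad\bmu=\bT\bth/\sigma,\qquad\bv_m=\sigma\bT^{-T}\be_m.
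\]
Then $\by\sim\mathcal N(\bmu,\mathbf I_M)$ is sufficient, $\theta_m=\bv_m^T\bmu$, and $\bv_m^T\by$ is the least squares estimator in the full model. We assume that the rule is a function of $\by$, as GIC, OST, and the Lasso are, and we regard $\cA_k$ as a subset of $\R^M$. From now on, $\bar\bb_k=\mathbf 0$.

A region is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. We replace such a region by the interior of its closure, which changes it by a null set. Then, at almost every boundary point, the boundary is a smooth hypersurface with the region on one side and an inward unit normal $\bnu$. The boundary area inside a ball grows polynomially with the radius, and the divergence theorem applies.

\begin{definition}\label{Dface}
A \emph{face} of a semialgebraic region $\cA_k$ is a set $F=\partial\cA_k\cap\{g=0\}$, where $g$ is as in one row of the following table. Here $|\bu|=1$, $\bP\ne\mathbf 0$ is an orthogonal projection, and $W,s,\rho>0$.
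\begin{center}
\normalfont
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
Type&$g(\by)$&Requirement on $\cA_k$&Cost $\kappa_F$\\\hline
I&$(\bu^T\by-a)/W$&$0\le g\le1$&$N^2/W$\\
II&$(\bu^T\by-a)/s$&$0\le g\le|\by|+C$&$4(2N/3)^{3/2}/s$\\
III&$1-|\bP\by|^2/\rho^2$&$g\ge0$&$N^2/(2\rho)$\\
IV&$(|\bP\by|^2-\rho^2)/2$&$g\ge0$&$\rho N$
\end{tabular}
\end{center}
The \emph{weight} of $F$ for the parameter $\theta_m$ is
\begin{equation}
S_{F,m}(\bth)\triangleq\int_F(\bv_m^T\bnu)^2\phi_{\bmu}\ud S.
\end{equation}
Faces are called disjoint if their pairwise intersections have surface measure zero.
\end{definition}

Each facet $F$ of a convex polyhedron $\cA_k$ has a canonical type. Let $\bu^T\by\ge a$ be its inequality. If the width $W=\sup_{\cA_k}(\bu^T\by-a)$ is finite, then $F$ has type I with this $W$. Otherwise, it has type II with
\[
s=\max\{\bu^T\be:\ \be\in\mathcal C,\ |\be|=1\}>0,
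\]
where $\mathcal C$ is the recession cone of $\cA_k$. The requirement of type II holds because $\overline{\cA_k}$ is the sum of a bounded set and $\mathcal C$.

\begin{Theorem}\label{T2}
In the model \eqref{lin}, let $\Theta\subset\R^M$ be compact and let $\bth$ be an interior point, possibly with zero entries. Fix $k$ and $m\in\Lambda_k$. The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] Suppose that, near some point $\by_0$, the region $\cA_k$ coincides with $\{g>0\}$, where $g$ is a $C^2$ function with $g(\by_0)=0$ and $\bv_m^T\nabla g(\by_0)\ne0$. Elsewhere, $\cA_k$ need only be measurable. Then $B_{k,m}(\eps)\ge c_0N$.
\item[(b)] If $\cA_k$ is semialgebraic, then for every finite collection of disjoint faces,
\begin{equation}\label{lower}
B_{k,m}(\eps)\ge(1-o(1))\sum_F\kappa_FS_{F,m}(\bth).
\end{equation}
\item[(c)] If $\cA_k$ is a convex polyhedron, then
\begin{equation}\label{exact}
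B_{k,m}(\eps)=(1+o(1))\sum_F\kappa_FS_{F,m}(\bth)+O(1),
\end{equation}
where the sum runs over all facets with their canonical types. There are estimators on $\cA_k$ that do not depend on $\bth$, have selective bias at most $\eps$ on $\Theta$, and attain the right-hand side uniformly on $\Theta$.
\item[(d)] If $\cA_k$ is a finite union of convex polyhedra, then $B_{k,m}(\eps)=O(N^2)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}See Appendices \ref{AB}--\ref{AD}.\end{IEEEproof}

The idea is as follows. By the divergence theorem, the selective bias of least squares is an integral over the selection boundary. A correction term must imitate this surface measure by a function that lives inside the region. Imitation to accuracy $\eps$ is essentially the same as matching moments up to an order proportional to $N$. The least energy needed to match these moments is governed by a Christoffel function at an endpoint, with a Jacobi, half-range Hermite, or Laguerre weight.

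\subsection{Special cases and relation with other bounds}
\subsubsection{Gap to the selective CRB}
Consider $\eps$-feasible estimators with MSSE $O(N^2)$. By the proof of Lemma \ref{Lmom}, both $\bb_k$ and $\mathbf G_k$ tend to zero at $\bth$. Hence \eqref{scrb}, even when evaluated with the actual bias of these estimators, converges to the finite unbiased selective CRB. Under the condition of Theorem \ref{T2}(a), the ratio of $B_m(\eps)$ to the corresponding entry of \eqref{scrb} therefore tends to infinity.

\subsubsection{Null parameters}
For $m\notin\Lambda$, the $m$th diagonal entry of the unbiased selective CRB is zero. In contrast, whether $S_{F,m}(\bth)$ is positive does not depend on $\bth$. Thus, the rates above are the same for $\theta_m=0$ as for $\theta_m\ne0$.

\subsubsection{Existence of selectively unbiased estimators}
Let $\cA_k$ be semialgebraic. If $\bv_m^T\bnu=0$ almost everywhere on its boundary, then $\bv_m^T\by$ is unbiased given $\cA_k$, by \eqref{GG} below. In every other case Theorem \ref{T2}(a) applies, so no estimator with finite MSSE at $\bth$ is selectively unbiased in a neighborhood of $\bth$. This extends the nonexistence results of \cite{Stallard,Xu} to a characterization.

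\subsubsection{Non-Gaussian models}
Each expression inside the supremum in \eqref{dual} is continuous in finitely many values of $\Gamma_k$. Consider a sequence of models with a common, possibly local, parameter set $\Theta$. If $\pi_k(\bth)$ and $\Gamma_k$ converge pointwise to those of \eqref{lin}, then the limit inferior of their bounds is at least the Gaussian $B_{k,m}(\eps)$, for each fixed $\eps$.

\subsection{Practical implementation}
Any finite set of test points in \eqref{dual} gives a valid nonasymptotic bound. The maximization over $\bc$ is then an $\ell_1$-penalized quadratic program. In the model \eqref{lin}, completing the square gives
\[
\Gamma_k(\bet,\bet')=\frac{\pi_k(\bth)\,\pi_k(\bet+\bet'-\bth)}{\pi_k(\bet)\,\pi_k(\bet')}\exp\frac{(\bet-\bth)^T\bH^T\bH(\bet'-\bth)}{\sigma^2}.
\]
Thus, only selection probabilities are needed, and not their derivatives.

\section{Sparse vector estimation}\label{S4}
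Consider \eqref{lin} with unit-norm columns, but now with no rank assumption. The OST rule with threshold $c>0$ selects $\hat\Lambda=\{m:|\mathbf h_m^T\bx|>c\}$. Define
\[
\Xi_m(\bth)\triangleq c\,\sigma\left[\phi\Big(\frac{c-\mathbf h_m^T\bH\bth}{\sigma}\Big)+\phi\Big(\frac{c+\mathbf h_m^T\bH\bth}{\sigma}\Big)\right].
\]

\begin{Theorem}\label{T3}
Suppose that $\Theta$ contains $\bth+t\be_m$ for all small $|t|$. For every dictionary, including overcomplete ones,
\begin{equation}\label{ostl}
\liminf_{\eps\to0}B_m(\eps)/N\ge\Xi_m(\bth).
\end{equation}
If $\bH$ has full column rank and $\Theta$ is compact, then
\begin{equation}\label{ostu}
\limsup_{\eps\to0}B_m(\eps)/N\le[(\bH^T\bH)^{-1}]_{m,m}\,\Xi_m(\bth),
\end{equation}
and one family of estimators achieves this upper bound uniformly on $\Theta$. In particular, $B_m(\eps)\sim\Xi_m(\bth)N$ when the columns are orthonormal.
\end{Theorem}
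\begin{IEEEproof}See Appendix \ref{AE}.\end{IEEEproof}

The lower bound allows $\Theta$ to consist of sparse vectors only. It then covers every true parameter, and also every null parameter if one more nonzero entry is permitted.

\section{Examples}\label{S5}
In this section, $\bH$, $\Theta$, and $\bth$ are as in Theorem \ref{T2}.

\subsection{Example 1: General linear model}
Let $\Lambda_k=\{1,\dots,M_k\}$, where $M_1<\dots<M_K=M$. The GIC rule minimizes the residual sum of squares divided by $\sigma^2$, plus a penalty $\tau_k$, where $\tau_1<\dots<\tau_K$. The Akaike and minimum description length criteria are special cases. Let $\bP_{kj}$ project onto the coordinates in the symmetric difference of $\Lambda_k$ and $\Lambda_j$. Put $\rho_{kj}=|\tau_k-\tau_j|^{1/2}$ and $F_{kj}=\partial\cA_k\cap\{|\bP_{kj}\by|=\rho_{kj}\}$.

\begin{Theorem}\label{T4}
For the GIC rule and $m\in\Lambda_k$,
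\begin{equation}\label{gic}
\lim_{\eps\to0}\frac{B_{k,m}(\eps)}{N^2}=\sum_{j>k}\frac1{2\rho_{kj}^3}\int_{F_{kj}}(\bv_m^T\bP_{kj}\by)^2\phi_{\bmu}\ud S.
\end{equation}
If the sum is zero, then $B_{k,m}(\eps)=O(N)$. If the sum is zero and $k=2$, then $B_{2,m}(\eps)/N\to\rho_{21}S_{F_{21},m}(\bth)$. In each case, one family of estimators attains the stated behavior uniformly on $\Theta$.
\end{Theorem}
\begin{IEEEproof}See Appendix \ref{AE}.\end{IEEEproof}

The first example in \cite{MR} has $K=M=2$. For this case, put
\[
\rho=\sqrt{\tau_2-\tau_1},\qquad\zeta=\frac{\mathbf h_1^T\mathbf h_2}{|\mathbf h_1|^2},\qquad\sigma_2=\frac{\sigma}{|\mathbf h_2-\zeta\mathbf h_1|},\qquad S=\sigma_2^2\Big[\phi\Big(\rho-\frac{\theta_2}{\sigma_2}\Big)+\phi\Big(\rho+\frac{\theta_2}{\sigma_2}\Big)\Big].
\]
The selection boundary is $|y_2|=\rho$, and the second coordinates of $\bv_1$ and $\bv_2$ are $-\zeta\sigma_2$ and $\sigma_2$. For $\zeta\ne0$, Theorem \ref{T4} gives
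\begin{equation}
B_1(\eps)\sim\frac{\zeta^2S}{2\rho}\,N^2,\qquad B_2(\eps)\sim\rho S\,N.
\end{equation}
Thus, the larger cost falls on $\theta_1$, the parameter that is always selected. It is the cost of removing the omitted-variable bias when the smaller model is chosen.

\subsection{Example 2: One-sided thresholding and the Lasso}
Let $x\sim\mathcal N(\theta,\sigma^2)$, and let $\theta$ be selected when $x>c$, as in \cite{Xu}. The region is a half-line with one facet of type II and $s=1$. Therefore,
\begin{equation}
B_1(\eps)\sim4\sigma^2\,\phi\Big(\frac{c-\theta}{\sigma}\Big)\Big(\frac{2N}{3}\Big)^{3/2}.
\end{equation}

Next, let the columns have unit norm, and let $\hat\Lambda$ be the support of the minimizer of $\frac12|\bx-\bH\bet|^2+c\|\bet\|_1$. Its selection regions are finite unions of polyhedra \cite{Lee}, so $B_m(\eps)=O(N^2)$. By the optimality conditions, $\hat\Lambda=\{m\}$ exactly when, for one choice of sign,
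\[
\pm\mathbf h_m^T\bx>c\quad\text{and}\quad|z_l\pm c\,\mathbf h_l^T\mathbf h_m|\le c\ \text{ for all }l\ne m,\qquad z_l\triangleq\big(\mathbf h_l-(\mathbf h_l^T\mathbf h_m)\mathbf h_m\big)^T\bx.
\]
The forms $\mathbf h_m^T\bx$ and $z_l$, $l\ne m$, are linearly independent. Hence each $z_l$ is bounded on this region and takes its minimum on a type I face of positive area. On that face, $\bv_m^T\bnu$ is a nonzero multiple of $\mathbf h_l^T\mathbf h_m$. By \eqref{lower}, $B_m(\eps)$ has exact order $N^2$ whenever $\mathbf h_m$ is correlated with some other column. For the same dictionary, OST has order $N$.

\subsection{Discussion}
The leading terms do not depend on $\Theta$. To first order, controlling the bias on a small ball costs as much as controlling it on any compact set. The $o(1)$ terms do depend on $\Theta$. Since $N$ grows slowly, \eqref{dual} should be used when a numerical value is needed at a moderate tolerance.

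\section{Conclusion}\label{S6}
We replaced the selective CRB by the minimum MSSE under a bias tolerance, and evaluated this minimum in the linear Gaussian model. For the rules considered, the selective bias can be made arbitrarily small. Whenever least squares is selectively biased, the cost diverges as $N$, $N^{3/2}$, or $N^2$, while the selective CRB remains finite. We obtained exact constants for convex polyhedral regions, nested GIC, and orthogonal OST. For the Lasso and OST with correlated columns, and for GIC when \eqref{gic} vanishes and $k>2$, the constants remain open. For overcomplete dictionaries, we proved only a lower bound.

\appendices
\section{Proof of Theorem \ref{T1}}\label{AA}
Fix $k$ and work in $L^2(f(\cdot|k;\bth))$. For an $\eps$-feasible estimator, let $e=\ba^T\bPi_k(\hat\bth-\bth)$ and $t(\bet)=\ba^T\bPi_k(\bet-\bth+\bar\bb_k(\bet))$. Then
\begin{equation}\label{constr}
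|\langle e,L_{k,\bet}\rangle-t(\bet)|\le\eps\|\bPi_k\ba\|_1,\qquad\bet\in\Theta.
\end{equation}
With $L_{\bc}=\sum_ic_iL_{k,\bet_i}$, the inequality $\|e\|^2\ge2\langle e,L_{\bc}\rangle-\|L_{\bc}\|^2$ gives $\|e\|^2\ge V_k(\ba)$. Summing with weights $\pi_k(\bth)$ proves (a).

For (b), take $\ba=\be_m$ with $m\in\Lambda_k$, and suppose that $V=V_k(\be_m)<\infty$. Optimizing over positive multiples of $\bc$ in \eqref{dual} gives
\begin{equation}\label{sep}
\sum_ic_it(\bet_i)-\eps\|\bc\|_1\le\sqrt V\,\|L_{\bc}\|.
\end{equation}
Fix finitely many test points. The image of the ball $\|e\|\le\sqrt V$ under $e\mapsto(\langle e,L_{k,\bet_i}\rangle)_i$ is compact and convex, with support function $\sqrt V\|L_{\bc}\|$. By \eqref{sep}, it cannot be strictly separated from the cube $\prod_i[t(\bet_i)-\eps,t(\bet_i)+\eps]$, so the two sets meet. Weak compactness of the ball now gives a function $e_{k,m}$ with $\|e_{k,m}\|^2\le V$ that satisfies \eqref{constr} for all $\bet$. On $\cA_k$, set $\hat\theta_m=\theta_m+e_{k,m}$ for $m\in\Lambda_k$, and $\hat\theta_m=0$ otherwise. Together with the lower bound above, this proves (b).

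If $\eps=0$, projection onto the closed span of the $L_{k,\bet}$ preserves \eqref{constr}. Hence the minimizers $e_{k,m}$ lie in that span. So does $\sum_{m\in\Lambda_k}a_me_{k,m}$, which satisfies \eqref{constr} for $\ba$. For an element $e$ of the span, $\|e\|^2=\sup(2\langle e,L_{\bc}\rangle-\|L_{\bc}\|^2)$. This gives equality in (a). The estimator has selective bias $\bar\bb_k$ on $\Theta$, and applying \eqref{scrb} to it gives $\mathbf B_0\succeq\mathbf B_{\rm sCRB}$.

\section{Auxiliary lemmas}\label{AB}
We use three weights, each with an exponent $\omega$:
\begin{center}
\begin{tabular}{lll}
Jacobi:&$w(r)=(1-r)^\alpha$ on $[0,1)$, with $\alpha\in\{0,M\}$,&$\omega=0$;\\
Hermite:&$w(r)=e^{-r^2/2}$ on $[0,\infty)$,&$\omega=1/2$;\\
Laguerre:&$w(r)=e^{-r}$ on $[0,\infty)$,&$\omega=1$.
\end{tabular}
\end{center}
Let $p_j$ be the orthonormal polynomials of $w$. For $n\ge1$, set
\[
R_n(r)=\sum_{j=0}^np_j(0)p_j(r),\qquad Z_n=R_n(0),\qquad q_n=R_n/Z_n,\qquad\mathrm d\mathsf m_n=Z_nq_n^2w\ud r.
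\]
Then $\int R_nPw=P(0)$ for every polynomial $P$ of degree at most $n$. In particular, $\int R_n^2w=Z_n$, and $\mathsf m_n$ is a probability measure.

\begin{lemma}\label{Lker}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] In the three cases, respectively, $Z_n\sim n^2$, $Z_n\sim4(n/3)^{3/2}$, and $Z_n\sim n$.
\item[(ii)] The measure $\mathsf m_n$ converges weakly to the unit mass at zero.
\item[(iii)] Let $d>\omega$, and let $G$ be entire with $|G(z)|\le D\exp(C|z|^{1/d})$. Then $|\int R_nGw-G(0)|\le DC^nn^{-(d-\omega)n}$.
\item[(iv)] Take $\alpha=0$ in the Jacobi case. Then $|q_n|\le C/w$, and $q_n(r)\to0$ for every $r>0$ in the domain of $w$. The coefficient of $r^i$ in $q_n$ is at most $C^nn^{-\omega i}$ in modulus.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write the recurrence as $rp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$. The Christoffel--Darboux formula \cite{Szego} reads
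\begin{equation}\label{CD}
rR_n(r)=a_{n+1}\big(p_{n+1}(r)p_n(0)-p_n(r)p_{n+1}(0)\big).
\end{equation}
Integrating it against $R_nw$ shows that the mean of $\mathsf m_n$ is $a_{n+1}|p_n(0)p_{n+1}(0)|/Z_n$.

\emph{Parts (i) and (ii).} In the Jacobi case, integrating the derivative of $(1-r)^{\alpha+1}p_j^2$ gives $p_j(0)^2=2j+\alpha+1$. Thus $Z_n=(n+1)(n+\alpha+1)$. Since $a_{n+1}\le1$, the mean is $O(1/n)$.

In the Hermite case, integrating the derivative of $p_j^2w$ gives $p_j(0)^2=b_j$. Freud \cite{Freud} proved that the recurrence coefficients $\tilde a_j$ of the weight $|t|^\gamma e^{-t^4}$ on $\R$, with $\gamma>-1$, satisfy $\tilde a_j^2\sim\sqrt{j/12}$. Taking $\gamma=1$ and substituting $r=\sqrt2\,t^2$ gives
\[
b_j=\sqrt2\,(\tilde a_{2j}^2+\tilde a_{2j+1}^2)\sim2\sqrt{j/3},\qquad a_j=\sqrt2\,\tilde a_{2j-1}\tilde a_{2j}\sim\sqrt{j/3}.
\]
Hence $Z_n=\sum_{j\le n}b_j\sim4(n/3)^{3/2}$, and the mean is $O(n^{-1/2})$.

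In the Laguerre case, $R_n$ is the generalized Laguerre polynomial $L_n^{(1)}$, and $Z_n=n+1$. Its explicit series gives $q_n(t/(n+1))\to J_1(2\sqrt t)/\sqrt t$, where $J_1$ is the Bessel function. So the density of $(n+1)r$ under $\mathsf m_n$ converges pointwise to $J_1(2\sqrt t)^2/t$. This limit has integral $2\int_0^\infty J_1(u)^2u^{-1}\ud u=1$. Scheff\'e's lemma gives (ii).

\emph{Part (iii).} Cauchy's estimate on $|z|=i^d$ bounds the $i$th Taylor coefficient of $G$ by $DC^ii^{-di}$. Also,
\[
\int|R_n|r^iw\le Z_n^{1/2}\Big(\int r^{2i}w\Big)^{1/2}\le Z_n^{1/2}C^ii^{\omega i}.
\]
The Taylor terms of degree at most $n$ contribute exactly $G(0)$. Summing the two bounds over $i>n$ proves the claim.

\emph{Part (iv).} For $\alpha=0$, the $p_j$ are Legendre polynomials, so $|p_j(r)|\le|p_j(0)|$. Hence $|q_n|\le1$, and \eqref{CD} gives $|q_n(r)|\le C/(nr)$. For the other two weights, apply $P(0)^2\le Z_n\int P^2w$ to $P(t)=q_n(r+t/\sqrt2)$. Since $w(t)\le w(r)^{-2}w(r+t/\sqrt2)$, we obtain
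\[
q_n(r)^2\le\sqrt2\,w(r)^{-2}\,\mathsf m_n([r,\infty)).
\]
With (ii), this gives the first two claims.

For the last claim, note that $w\ge e^{-n}$ on $[0,n^\omega)$ and $\int q_n^2w=1/Z_n$. Thus $t\mapsto q_n(n^\omega t)$ has $L^2[0,1]$ norm at most $C^n$. Expand it in the orthonormal Legendre polynomials of $[0,1]$. The coefficients of the $j$th of these are bounded by $\sqrt{2j+1}\,6^j$, and the claim follows.
\end{IEEEproof}

From here on, fix $k$ and $m\in\Lambda_k$, and write $\cA=\cA_k$, $\bv=\bv_m$, and $S_F=S_{F,m}(\bth)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\cA,\phi_{\bmu})$. Conditioning on the sufficient statistic $\by$ preserves the selective bias and does not increase the MSSE. So we may write $\hat\theta_m=\bv^T\by-h(\by)$ on $\cA$. By the triangle inequality,
\begin{equation}\label{tri}
\big|\,\|\hat\theta_m-\theta_m\|-\|h\|\,\big|\le|\bv|.
\end{equation}
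Define
\[
\ell(p)=-\int_{\cA}\partial_{\bv}(p\,\phi_{\bmu})\ud\by,\qquad\Delta(p)=\langle h,p\rangle-\ell(p).
\]
For semialgebraic $\cA$ and polynomial $p$, the divergence theorem gives
\begin{equation}\label{GG}
\ell(p)=\int_{\partial\cA}p\,(\bv^T\bnu)\,\phi_{\bmu}\ud S,\qquad\int_{\cA}\bv^T(\by-\bmu)\,\phi_{\bmu}\ud\by=\int_{\partial\cA}(\bv^T\bnu)\,\phi_{\bmu}\ud S.
\end{equation}
Let $|p|_1$ be the sum of the moduli of the coefficients of $p$. This norm is submultiplicative.

\begin{lemma}\label{Lmom}
Let $\cA$ be measurable, let $\bth$ be interior to $\Theta$, and fix $\delta\in(0,1)$. Suppose that the bias of $\hat\theta_m$ given $\cA$ is at most $\eps$ on $\Theta$, and that $\|h\|\le N^2$. Then, for small $\eps$, every $j\ge1$, and every polynomial $p$ of degree at most $j$,
\[
|\Delta(p)|\le(Cj)^j\,|p|_1\,\eps^{1-\delta}.
\]
\end{lemma}
\begin{IEEEproof}
The function $\beta(\bxi)=\Delta(e^{\bxi^T\by})$ is entire. By the Cauchy--Schwarz inequality, it is $O(N^2)$ on each bounded subset of $\mathbb C^M$. For real $\bxi$,
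\[
\beta(\bxi)=-e^{\bxi^T\bmu+|\bxi|^2/2}\int_{\cA}\big(\hat\theta_m-\bv^T(\bmu+\bxi)\big)\phi_{\bmu+\bxi}\ud\by.
\]
The integral is the selection probability times the selective bias at $\bmu+\bxi$. Hence $|\beta|\le C\eps$ on a real ball of some radius $r_0>0$.

For a real unit vector $\bu$, consider $z\mapsto\beta(r_0(z+z^{-1})\bu/2)$. It is $O(\eps)$ on $|z|=1$ and $O(N^2)$ on $|z|=3^{2/\delta}$. By Hadamard's three-circle theorem, it is at most $C\eps^{1-\delta/2}N^\delta\le C\eps^{1-\delta}$ on $|z|=3$. The image of this circle under $z\mapsto r_0(z+z^{-1})/2$ is an ellipse that encloses the disc of radius $r_0$. Cauchy's estimate therefore gives
\[
|\Delta((\bu^T\by)^i)|\le C\,i!\,r_0^{-i}\eps^{1-\delta}\qquad\text{for all }i\ge0,
\]
uniformly in $\bu$. By the polarization formula, the same bound multiplied by $i^i/i!$ holds for every monomial of degree $i$. Summing over the monomials of $p$ finishes the proof.
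\end{IEEEproof}

\begin{lemma}\label{Lorth}
If the measures $f_\eps^2\phi_{\bmu}\ud\by$ and $\tilde f_\eps^2\phi_{\bmu}\ud\by$ on $\cA$ converge weakly to mutually singular finite measures on $\R^M$, then $\langle f_\eps,\tilde f_\eps\rangle\to0$.
\end{lemma}
\begin{IEEEproof}
Given $\delta>0$, choose a continuous $\varphi:\R^M\to[0,1]$ such that the first limit integrates $\varphi$, and the second integrates $1-\varphi$, to less than $\delta$. Split the inner product with the weights $\varphi$ and $1-\varphi$. The Cauchy--Schwarz inequality bounds the limit superior of its modulus by $C\sqrt\delta$.
\end{IEEEproof}

Finally, $N\log N\sim\log(1/\eps)$ and $N=o(\log(1/\eps))$. Hence, for fixed $a,b>0$,
\begin{equation}\label{scale}
n\sim aN\quad\Longrightarrow\quad C^{\pm n}n^{bn}=\eps^{-ab+o(1)}.
\end{equation}

\section{Proof of Theorem \ref{T2}(a) and (b)}\label{AC}
By Theorem \ref{T1} and \eqref{tri}, it suffices to bound $\|h\|^2$ from below for estimators with bias at most $\eps$. The claimed bounds are $O(N^2)$, so we may assume $\|h\|\le N^2$ and use Lemma \ref{Lmom}.

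\subsection{Part (a)}
\emph{Geometry.} Choose a small ball $U$ centered at $\by_0$, such that the local description of $\cA$ holds and $\partial_{\bv}g\ne0$ on a neighborhood of $\overline U$. Let $\Sigma=U\cap\{g=0\}$ and $\bnu=\nabla g/|\nabla g|$. On $\Sigma$, the function $\bv^T\bnu$ has constant sign and is bounded away from zero. Let $U_0$ be the concentric ball of half the radius, and let $\Sigma_0$ be the part of $\Sigma$ within a quarter of the radius.

By Taylor's formula, there is a $\rho>0$ such that, for every $\bs\in\Sigma_0$, the open ball of radius $2\rho$ centered at $\bs-2\rho\bnu(\bs)$ lies in $U\cap\{g<0\}$. Put
\[
g_{\bs}(\by)=|\by-\bs+\rho\bnu(\bs)|^2-\rho^2=|\by-\bs|^2+2\rho\,\bnu(\bs)^T(\by-\bs).
\]
Let $\operatorname{dist}(\by)$ be the distance from $\by$ to $U\cap\{g<0\}$. For $\by\in\overline{\cA}$,
\begin{equation}\label{gs}
g_{\bs}(\by)\ge\tfrac12|\by-\bs|^2,\qquad g_{\bs}(\by)\ge\rho\operatorname{dist}(\by).
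\end{equation}
The first inequality says that $\by$ is outside the ball of radius $2\rho$. The second holds because $\{g_{\bs}<0\}$ is a ball of radius $\rho$ inside $U\cap\{g<0\}$. For $\by\in\Sigma$, Taylor's formula also gives $g_{\bs}(\by)\le C|\by-\bs|^2$.

\emph{A peaked polynomial.} Let $q_n$ belong to the Laguerre weight, and let $L_j$ be the Laguerre polynomials. We have $L_{n+1}'=-R_n$. By Laguerre's differential equation, $Y=(n+1)L_{n+1}^2+rR_n^2$ satisfies $Y'=(2r-1)R_n^2\le2Y$. Thus $rR_n^2\le(n+1)e^{2r}$. Together with Lemma \ref{Lker}(iv), this gives
\[
q_n(r)^2\le Ce^{2r}/(1+nr),\qquad r\ge0.
\]
The classical facts $|L_j(r)|\le e^{r/2}$ and $L_j'=-\sum_{i<j}L_i$ \cite{Szego} give $|q_n'(r)|\le ne^{r/2}$. Set $D=M+2$ and $\psi(r)=q_n(r/(20D))^{2D}$. Then $\psi\ge c_0$ on $[0,1/n]$, and for $r\ge0$,
\begin{equation}\label{psi}
0\le\psi(r)\le\frac{Ce^{r/10}}{(1+nr)^D},\qquad|\psi'(r)|\le\frac{Cne^{r/10}}{(1+nr)^{D-1/2}}.
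\end{equation}

\emph{The test polynomial.} Define
\[
p(\by)=n^{(M-1)/2}\int_{\Sigma_0}\psi(g_{\bs}(\by))\ud S(\bs).
\]
This polynomial is nonnegative, has degree at most $4Dn$, and satisfies $|p|_1\le C^n$. Uniformly in $\by$,
\[
\int_{\Sigma_0}(1+n|\by-\bs|^2)^{1-D}\ud S(\bs)\le Cn^{-(M-1)/2}.
\]
Hence \eqref{gs} and \eqref{psi} give
\[
p\le\frac{C}{1+n\operatorname{dist}(\by)}\ \text{ on }\cA\cap U_0,\qquad p+|\nabla p|\le\frac Cn\,e^{|\by|^2/8}\ \text{ on }\cA\setminus U_0.
\]
On $\cA\cap U_0$ we have $\operatorname{dist}(\by)\ge c_0g(\by)$, because $g$ is Lipschitz. Integrating over the level sets of $g$ there, we conclude that $\|p\|^2\le C/n$.

For $\by\in\Sigma$ in a fixed small neighborhood of $\by_0$, the points $\bs\in\Sigma_0$ with $g_{\bs}(\by)\le1/n$ have area at least $c_0n^{-(M-1)/2}$. So $p\ge c_0$ on that part of $\Sigma$. Take a smooth cutoff $0\le\varphi\le1$ with compact support in $U$ and $\varphi=1$ on $U_0$. Applying the divergence theorem inside $U$ only,
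\[
\ell(p)=\ell(\varphi p)+\ell((1-\varphi)p)=\int_\Sigma\varphi p\,(\bv^T\bnu)\,\phi_{\bmu}\ud S+O(1/n).
\]
Thus $|\ell(p)|\ge c_0$ for large $n$.

Choose $n=\lfloor N/(10D)\rfloor$. Lemma \ref{Lmom} with $\delta=1/2$ and \eqref{scale} give $|\Delta(p)|\le\eps^{1/2-2/5+o(1)}\to0$. Therefore $\|h\|^2\ge\langle h,p\rangle^2/\|p\|^2\ge c_0N$.

\subsection{Part (b)}
Discard the faces with $S_F=0$. For a face $F$, let $d$ be the degree of $g$, and let $\gamma$ be the constant value of $|\nabla g|$ on $F$. Attach a weight to each type as follows.
\begin{center}
\begin{tabular}{c|cccc}
Type&I&II&III&IV\\\hline
Weight&Jacobi&Hermite&Jacobi&Laguerre\\
$d-\omega$&$1$&$1/2$&$2$&$1$\\
$\gamma$&$1/W$&$1/s$&$2/\rho$&$\rho$
\end{tabular}
\end{center}
By Lemma \ref{Lker}(i), in all four cases,
\begin{equation}\label{match}
\gamma Z_n\sim\kappa_F\qquad\text{when }n\sim N/(d-\omega).
\end{equation}
In this subsection take $\alpha=0$. Fix $\lambda\in(0,1)$, let $n=\lfloor\lambda N/(d-\omega)\rfloor$, and define
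\[
\chi=\partial_{\bv}g/\gamma,\qquad p_F=\chi\,q_n(\lambda g).
\]
The polynomial $\chi$ has degree at most one and equals $\bv^T\bnu$ almost everywhere on $F$.

\emph{Step 1: $\langle h,p_F\rangle\to S_F$.} Apply Lemma \ref{Lmom} to each $\chi g^i$, $i\le n$, which has degree at most $di+1$. With the coefficient bound of Lemma \ref{Lker}(iv),
\[
|\Delta(p_F)|\le C^n\eps^{1-\delta}\sum_{i\le n}n^{(d-\omega)i}\le\eps^{1-\delta-\lambda+o(1)}.
\]
This tends to zero if $\delta<1-\lambda$. Next, on $\partial\cA$, the function $q_n(\lambda g)$ converges pointwise to $\mathbf 1_F$. It is bounded by $C/w(\lambda g)\le Ce^{\lambda|\by|^2/2}$, by Definition \ref{Dface}. Dominated convergence in \eqref{GG} gives $\ell(p_F)\to S_F$.

\emph{Step 2: the norm of $p_F$.} For a bounded continuous $\varphi$, put
\[
\varrho(r)=\int_{\cA\cap\{g=r\}}\frac{\varphi\chi^2\phi_{\bmu}}{|\nabla g|}\ud S.
\]
The coarea formula gives
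\[
Z_n\int_{\cA}\varphi\,p_F^2\,\phi_{\bmu}\ud\by=\frac1\lambda\int\frac{\varrho(t/\lambda)}{w(t)}\ud\mathsf m_n(t).
\]
Since $\chi^2/|\nabla g|\le C|\nabla g|$, the function $\varrho$ is bounded. On the level set, $|\by|\ge r-C$ for type II, and $|\bP\by|^2\ge2r$ for type IV. The Gaussian tail then gives $|\varrho(r)|\le Cw(\lambda r)$. So the last integrand is bounded for every type.

Near almost every point of $\{g=0\}$, the region $\cA$ coincides with $\{g>0\}$ if the point is in $F$, and is empty otherwise. Parametrize the nearby level sets by translation (types I and II) or by dilation of $\bP\by$ (types III and IV). Dominated convergence gives $\varrho(0+)=\gamma^{-1}\int_F\varphi\chi^2\phi_{\bmu}\ud S$. By Lemma \ref{Lker}(ii),
\begin{equation}\label{weak}
Z_np_F^2\phi_{\bmu}\mathbf 1_{\cA}\ud\by\ \longrightarrow\ (\lambda\gamma)^{-1}\chi^2\phi_{\bmu}\mathbf 1_F\ud S\qquad\text{weakly}.
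\end{equation}
In particular, $\|p_F\|^2\sim S_F/(\lambda\gamma Z_n)$.

\emph{Step 3: summing over faces.} By \eqref{weak} and Lemma \ref{Lorth}, the Gram matrix of the functions $p_F/\|p_F\|$ tends to the identity. Therefore
\[
\|h\|^2\ge(1-o(1))\sum_F\frac{\langle h,p_F\rangle^2}{\|p_F\|^2}\ge(\lambda^3-o(1))\sum_F\kappa_FS_F.
\]
The last step uses \eqref{match} and the fact that $Z_n$ grows with exponent at most two. Letting $\lambda\uparrow1$ proves \eqref{lower}.

\section{Proof of Theorem \ref{T2}(c) and (d)}\label{AD}
We construct the estimators in a form that also serves for Theorems \ref{T3} and \ref{T4}. Call a face $F$ \emph{accessible}, with cost $\bar\kappa_F(\by)$, in each of the following situations.
\begin{itemize}
\item $\cA$ is a convex polyhedron and $F$ is a facet with its canonical type. Here $\bar\kappa_F=\kappa_F$.
\item $F$ has type III, and there is an orthogonal projection $\bQ$ with $\bP\bQ=\bP$, such that $\bQ\by$ is bounded on $F$ and $\by-\bQ\by\pm t\bQ\by\in\overline{\cA}$ for all $\by\in F$, $0<t\le1$. Here $\bar\kappa_F=\kappa_F$.
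\item $F$ has type IV, and there is a projection $\bQ$, either orthogonal or of rank one, with $\bP\bQ=\bP$, such that $\by-\bQ\by\pm t\bQ\by\in\overline{\cA}$ for all $\by\in F$, $t\ge1$. Here $\bar\kappa_F(\by)=N|\bQ\by|^2/\rho$.
\end{itemize}

\begin{lemma}\label{Lup}
Let $\cA$ be semialgebraic and let $\Theta$ be compact. Suppose that $\chi=\bv^T\bnu$ vanishes almost everywhere on $\partial\cA$ outside finitely many disjoint accessible faces. Then, for small $\eps$, there is a function $h$, not depending on $\bth$, such that $\bv^T\by-h$ has bias at most $\eps$ given $\cA$ on $\Theta$, and, uniformly on $\Theta$,
\[
\|h\|^2\le(1+o(1))\sum_F\int_F\bar\kappa_F\,\chi^2\phi_{\bmu}\ud S.
\]
\end{lemma}
\begin{IEEEproof}
Discard the faces on which $\chi=0$ almost everywhere. Fix $\delta>0$ and put $\lambda(\by)=1+\delta(1+|\by|)^2$. For each face use the weight attached to its type in Appendix \ref{AC}, now with $\alpha=M$. Let $n=\lceil(1+\delta)N/(d-\omega)\rceil$. Constants may depend on $\delta$, and they are uniform for $\bmu$ in bounded sets.

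\emph{Step 1: paths into the region.} For $\by\in F$ and $r$ in the domain of $w$, we define injective maps $\Psi_\pm(\by,r)\in\overline{\cA}$ and coefficients $a_\pm$. The Jacobian with respect to $\mathrm dS\ud r$ is denoted by $J$. For types I and II there is only one map, with $a_+=1$ and $a_-=0$.

\emph{Type I.} Let $F^*$ be the part of $\overline{\cA}$ on which $g=1$, and let $\bz(\by)$ be the point of $F^*$ nearest to $\by$. Set
\[
\Psi_+=(1-r)\by+r\bz(\by).
\]
The recession cone $\mathcal C$ is orthogonal to $\bu$, so $F^*$ contains a translate of $\mathcal C$. Since $\overline{\cA}$ is a bounded set plus $\mathcal C$, it follows that $|\bz(\by)-\by|\le C$. After identifying the two parallel hyperplanes, $\bz$ is the projection onto a convex polyhedron. It is monotone and piecewise affine, and its derivative is an orthogonal projection. Thus $\Psi_+$ is injective for $r<1$, and $W(1-r)^{M-1}\le J\le W$.

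\emph{Type II.} Let $\be\in\mathcal C$ be a unit vector with $\bu^T\be=s$. Set
\[
\Psi_+=\by+t\be,\qquad t=r/\sqrt{\lambda(\by)},\qquad\text{so that }J=s/\sqrt{\lambda(\by)}.
\]

\emph{Types III and IV.} Set
\[
\Psi_\pm=\by-\bQ\by\pm t\bQ\by,\qquad a_\pm=\tfrac12(1\pm t^{-1}),
\]
where $t^2=1-r$ for type III, and $t^2=1+2r/(\lambda(\by)|\bQ\by|^2)$ for type IV. Each map is injective, because $|\bP\Psi_\pm|=t\rho$ determines $t$, and then $\by$ is determined. Let $M'$ be the rank of $\bQ$. The linear map $\mathbf I-\bQ\pm t\bQ$ has determinant of modulus $t^{M'}$ and sends $\bQ\by/t$ to $\partial_t\Psi_\pm$. Also $|\bnu^T\bQ\by|=\rho$. So the Jacobian in $(\by,t)$ is $\rho t^{M'-1}$, and
\[
J=\tfrac12\rho\,t^{M'-2}\ \text{ (type III)},\qquad J=\frac{\rho\,t^{M'-2}}{\lambda(\by)|\bQ\by|^2}\ \text{ (type IV)}.
\]

In all cases, $\Psi_+=\by$, $a_+=1$, and $a_-=0$ at $r=0$. Define $h_F=h_++h_-$, where $h_\pm$ vanishes off the range of $\Psi_\pm$ and
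\begin{equation}\label{hF}
h_\pm(\Psi_\pm(\by,r))=\chi(\by)\,R_n(r)\,w(r)\,\frac{a_\pm\,\phi_{\mathbf 0}(\by)}{J\,\phi_{\mathbf 0}(\Psi_\pm)}.
\end{equation}
Finally, let $h=\sum_Fh_F$.

\emph{Step 2: the norm.} For a bounded continuous $\varphi$, a change of variables gives
\begin{equation}\label{energy}
\frac1{Z_n}\int_{\cA}\varphi\,h_\pm^2\,\phi_{\bmu}\ud\by=\int_F\chi^2\phi_{\mathbf 0}\int\varphi(\Psi_\pm)\,X_\pm\ud\mathsf m_n\ud S,\qquad X_\pm=\frac{w\,a_\pm^2\,\phi_{\mathbf 0}(\by)}{J\,\phi_{\mathbf 0}(\Psi_\pm)}\,e^{\bmu^T\Psi_\pm-|\bmu|^2/2}.
\end{equation}
We claim that $X_\pm\le Ce^{C|\by|}$ for all $r$. For types I and III, this holds because $wa_\pm^2/J$ and $|\Psi_\pm-\by|$ are bounded. For type II,
\[
\log X_+\le-\tfrac12\delta(1+|\by|)^2t^2+C(1+|\by|)(1+t),
\]
and maximizing over $t$ proves the claim. For type IV,
\[
\log\frac{w\,\phi_{\mathbf 0}(\by)}{\phi_{\mathbf 0}(\Psi_\pm)}=-\tfrac12(\lambda(\by)-1)|\bQ\by|^2(t^2-1)+(\pm t-1)(\by-\bQ\by)^T\bQ\by.
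\]
The inner product vanishes if $\bQ$ is orthogonal. If $\bQ$ has rank one, then $|\bQ\by|$ is constant on $F$, and the inner product is $O(1+|\by|)$. In addition, $|\bQ\by|\ge\rho$, $|a_\pm|\le1$, and $1/J\le C(1+|\by|)^4t$. Hence
\[
\log X_\pm\le-\tfrac12\delta\rho^2(1+|\by|)^2(t^2-1)+C(1+|\by|)t.
\]
The claim follows from $t\le1+\sqrt{t^2-1}$.

By Lemma \ref{Lker}(ii) and dominated convergence in \eqref{energy}, we have $\|h_-\|^2=o(Z_n)$ and
\[
Z_n^{-1}h_F^2\phi_{\bmu}\ud\by\ \longrightarrow\ J(\by,0)^{-1}\chi^2\phi_{\bmu}\mathbf 1_F\ud S\qquad\text{weakly}.
\]
The four formulas for $J$ and Lemma \ref{Lker}(i) give $Z_n/J(\by,0)\le(1+o(1))(1+\delta)^2\lambda(\by)\bar\kappa_F(\by)$. By Lemma \ref{Lorth}, the cross terms between different faces are negligible. Thus
\begin{equation}\label{updelta}
\|h\|^2\le(1+o(1))(1+\delta)^2\sum_F\int_F\lambda\,\bar\kappa_F\,\chi^2\phi_{\bmu}\ud S.
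\end{equation}
These limits hold for every $\bmu\in\R^M$. Hence $Z_n^{-1}\int h_F^2e^{b|\by|}\phi_{\mathbf 0}\ud\by$ stays bounded for every $b>0$. The normalized norms and inner products of the $h_F$ are therefore equicontinuous in $\bmu$, and \eqref{updelta} is uniform on $\Theta$.

\emph{Step 3: the bias.} The same change of variables gives
\[
\int_{\cA}h_F\,\phi_{\bmu}\ud\by=e^{-|\bmu|^2/2}\int_F\chi\,\phi_{\mathbf 0}\int R_nG_{\by}w\ud r\ud S,\qquad G_{\by}(r)=\sum_\pm a_\pm e^{\bmu^T\Psi_\pm}.
\]
For types I and II, $G_{\by}(r)=e^{\bmu^T\by+br}$ with $|b|\le C$. For types III and IV, with $b=\bmu^T\bQ\by$,
\[
G_{\by}(r)=e^{\bmu^T(\by-\bQ\by)}\big(\cosh(tb)+t^{-1}\sinh(tb)\big).
\]
This is entire in $t^2$, and hence in $r$. For complex $r$ we have $|tb|\le|b|+C|r|^{1/2}$. So, for every type, $G_{\by}$ is entire, $G_{\by}(0)=e^{\bmu^T\by}$, and $|G_{\by}(z)|\le Ce^{C|\by|}\exp(C|z|^{1/d})$. Lemma \ref{Lker}(iii) and \eqref{scale} now give
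\[
\Big|\int_{\cA}h_F\,\phi_{\bmu}\ud\by-\int_F\chi\,\phi_{\bmu}\ud S\Big|\le C^nn^{-(d-\omega)n}=\eps^{1+\delta+o(1)},
\]
uniformly on $\Theta$. Sum over the faces and use the second identity in \eqref{GG}. The selection probability is bounded below on the compact set $\Theta$, so the conditional bias of $\bv^T\by-h$ is at most $\eps$ for small $\eps$.

As $\delta\to0$, the ratio of each integral in \eqref{updelta} to the same integral without $\lambda$ tends to one, uniformly on $\Theta$. Letting $\delta$ tend to zero sufficiently slowly with $\eps$ completes the proof.
\end{IEEEproof}

For a convex polyhedron, all facets are accessible with $\bar\kappa_F=\kappa_F$. Lemma \ref{Lup}, \eqref{tri}, and \eqref{lower} prove part (c). For part (d), partition $\cA$, up to a null set, into finitely many convex polyhedra, and use the estimator of part (c) on each. The bias given $\cA$ is an average of the biases given the pieces, so it is at most $\eps$. Each piece contributes $O(N^2)$ to the MSSE.

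\section{Proofs of Theorems \ref{T3} and \ref{T4}}\label{AE}
\subsection{Proof of Theorem \ref{T3}}
Put $\rho=c/\sigma$. The event $\{m\in\hat\Lambda\}$ is a union of selection regions. Hence the bias of an $\eps$-feasible $\hat\theta_m$ given this event is at most $\eps$. Restrict the model to the segment $\bth+t\be_m$. On this segment, $y=\mathbf h_m^T\bx/\sigma$ is sufficient and normal with unit variance. The estimated parameter is $\sigma$ times the mean of $y$, plus a constant. The event is $\{|y|>\rho\}$, whose boundary is one face of type IV. Theorem \ref{T2}(b), with $M=1$ and $\bv=\sigma$, gives \eqref{ostl}.

Now let $\bH$ have full column rank, and put $\bu_l=\bT\be_l$. These are unit vectors with $\bu_l^T\by=\mathbf h_l^T\bx/\sigma$ and $\bu_l^T\bv_m=\sigma\mathbf 1_{\{l=m\}}$. The boundary of $\cA_k$ lies in the hyperplanes $\bu_l^T\by=\pm\rho$, and $\bv_m^T\bnu$ vanishes unless $l=m$. For $m\in\Lambda_k$, the remaining part is a face of type IV with $\bP=\bu_m\bu_m^T$.

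Take $\bQ=\bv_m\bu_m^T/\sigma$, a projection of rank one with $\bP\bQ=\bP$. The map $\by\mapsto\by-\bQ\by\pm t\bQ\by$ multiplies $\bu_m^T\by$ by $\pm t$ and fixes every other $\bu_l^T\by$. So the face is accessible, with
\[
\bar\kappa_F=\rho N|\bv_m|^2/\sigma^2=\rho N\,[(\bH^T\bH)^{-1}]_{m,m}.
\]
As $k$ ranges over the supports that contain $m$, these faces tile the two hyperplanes $\bu_m^T\by=\pm\rho$. Their weights therefore sum to $\Xi_m(\bth)/\rho$. Lemma \ref{Lup} and \eqref{tri} give \eqref{ostu}.

\subsection{Proof of Theorem \ref{T4}}
Since $\bT$ is upper triangular, GIC maximizes $\sum_{i\le M_k}y_i^2-\tau_k$ over $k$. Thus
\[
\overline{\cA_k}=\bigcap_{j>k}\{|\bP_{kj}\by|\le\rho_{kj}\}\ \cap\ \bigcap_{j<k}\{|\bP_{kj}\by|\ge\rho_{kj}\}.
\]
The sets $F_{kj}$, $j\ne k$, are disjoint faces that cover the boundary, and $\bnu=\pm\bP_{kj}\by/\rho_{kj}$ on $F_{kj}$. The first group of constraints involves only the coordinates outside $\Lambda_k$. The second involves only those in $\Lambda_k\setminus\Lambda_1$.

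For $j>k$, the face has type III. Take $\bQ=\bP_{kK}$, so that $|\bQ\by|\le\rho_{kK}$ on the region. Multiplying the coordinates outside $\Lambda_k$ by $\pm t$, with $0<t\le1$, preserves all the constraints. So the face is accessible, with cost $N^2/(2\rho_{kj})$.

For $j<k$, the face has type IV. Take $\bQ=\bP_{k1}$. Multiplying the coordinates in $\Lambda_k\setminus\Lambda_1$ by $\pm t$, with $t\ge1$, preserves all the constraints. So the face is accessible, with cost $N|\bP_{k1}\by|^2/\rho_{kj}$, and it contributes $O(N)$. For $k=2$, this cost equals $\rho_{21}N=\kappa_F$.

All the claims now follow from \eqref{lower}, Lemma \ref{Lup}, and \eqref{tri}.

\end{document}
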